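# Memory in Space-Time Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how old an input must be before a space-time graph neural network (ST-GNN) can reproduce it. An ST-GNN never shifts a signal in time without also shifting it over the graph, so its nodes cannot store anything. We show that the network can nevertheless implement every sufficiently long pure delay, although short delays may be impossible. For graphs with $N$ nodes and shift operators of bounded norm, the worst-case threshold is $\Theta(N)$. It is $O(N\log^2N)$ whatever the norm. After a latency of the same order, ST-GNNs approximate every message-passing network that has a finite memory window and instantaneous communication. The proofs rest on a theorem about color refinement. If the nodes discard their own color in every round, refinement with a positive definite matrix still reaches the Weisfeiler–Leman partition, in a nearly linear number of rounds.

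## 1 Introduction

Graph neural networks (GNNs) for time-varying data usually have two separate resources: communication between nodes and memory at each node. Recurrent architectures keep a local state, and product-graph convolutions combine any number of graph shifts with any number of time shifts (Ruiz et al., 2020; Isufi and Mazzola, 2021).

The ST-GNN of Hadou et al. (2022) merges the two resources. It was designed for decentralized control, where each hop takes time, and its filters are polynomials in a single operator that performs one graph shift together with one delay. This enforces that every hop costs a delay. It also enforces the converse, which the application does not require: every delay costs a hop. A node's past survives only in mixtures with the past of other nodes.

This leads to the following question. *Can an ST-GNN delay a signal without diffusing it?* A controller needs this ability even to subtract an earlier measurement from the current one. Linear space-time filters do not have it. For nonlinear networks the answer depends on the delay in an unexpected way. They can output the present input, and any input older than a constant times $N$ steps. On some graphs they cannot output any input whose age is positive and less than $N/4$.

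The paper makes two contributions. First, we identify the power of ST-GNNs at a given lag with a memoryless form of color refinement, and we prove that this process converges in a nearly linear number of rounds (Theorem 1). The usual counting argument does not apply, because color classes can merge as well as split. Second, we deduce that ST-GNNs simulate networks with memory after a latency that is independent of the simulated network (Theorem 2). We show that the order of this latency is optimal for shift operators of bounded norm (Theorem 3).

Section 2 reviews related work. Section 3 sets up the model and Section 4 states the results. Sections 5 and 6 contain examples and conclusions, and the appendices contain the proofs.

**Notation:** $1_A$ is the indicator vector of a set $A$, $\mathbf 1$ is the all-ones vector, and $P_U$ is the orthogonal projection onto $U$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\oplus$ joins shift operators, or signals, on a disjoint union of graphs. The letter $C$ denotes absolute constants.

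## 2 Related Work

**GNNs for Time-varying Graph Signals.** Hadou et al. (2022; 2023) study the stability of ST-GNNs. The expressive power of other temporal architectures has been compared by Gao and Ribeiro (2022), Souza et al. (2022), Wałęga and Rawson (2025), and Roy and Dasgupta (2026). In those models a node has separate access to its own state. The question considered here arises when that access is removed.

**Color Refinement.** Xu et al. (2019) and Morris et al. (2019) relate GNNs to color refinement, also called the one-dimensional Weisfeiler–Leman algorithm. Azizian and Lelarge (2021) pass from separation to approximation through the Stone–Weierstrass theorem, and we follow that method. Color refinement on $n$ nodes stops within $n-1$ rounds, and this bound is attained (Kiefer and McKay, 2020). Döring and Neuen (2026) prove a linear bound for the two-dimensional algorithm. These bounds concern nested partitions.

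The closest work is that of Geerts et al. (2021). They show that graph convolutional networks without a separate weight for a node's own feature cannot simulate color refinement round by round, and that adding such a weight repairs this. That repair is unavailable across time steps in an ST-GNN. We show that, for positive definite shift matrices, the lost information returns without it. We know of no earlier convergence result for this iteration.

## 3 Space-Time Graph Neural Networks and Color Refinement

### 3.1 Architecture

Let $S$ be a real symmetric graph shift operator (GSO) and let $T_s$ be the sampling period. A signal is a sequence $x=(x_t)_{t\in\mathbb Z}$ of matrices, with one row per node and one column per feature. An ST-GNN with input $x^0=x$ computes

$$
x^{\ell}_t=\sigma\Big(\sum_{k=0}^{K-1}W^k\,x^{\ell-1}_{t-k}\,H_{\ell k}+\mathbf 1b_\ell^{\mathsf T}\Big),\qquad \Phi(x;W)_t=x^L_tH_{\rm out}. \tag{1}
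$$

The architecture of Hadou et al. (2022) has $W=e^{-T_sS}$, which is positive definite. Their implementation uses $W=S$. Their continuous-time layers couple only instants that differ by multiples of $T_s$, so sequences suffice. We have added biases and a linear readout, as is usual in approximation results. The activation $\sigma$ is any fixed continuous function that is not a polynomial. The depth, widths and number of taps are unrestricted.

A *family* $\mathcal W$ is a compact set of symmetric matrices of order at most $N$. If they are invertible, its condition number is $\max_{\mathcal W}\|W\|\cdot\max_{\mathcal W}\|W^{-1}\|$.

**Definition 1 (Realizable Map).** A map $\Psi(x;W)$ is *realizable* on $\mathcal W$ if for every $\varepsilon>0$ there is a single ST-GNN whose output is entrywise within $\varepsilon$ of $\Psi(x;W)$ at all times, for all $W\in\mathcal W$ and all $x$ with entries in $[-1,1]$. The *delay by $k$* is the map $\Psi(x;W)_t=x_{t-k}$.

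A linear space-time filter acts on $x_{t-k}$ through a multiple of $W^k$. It can therefore implement the delay by $k$ only when $W^k$ is a scalar matrix.

**Definition 2 (Network with Memory).** A *network with memory* is a map
$$\Psi(x;W)_t=\Gamma\big(W,[x_t,x_{t-1},\dots,x_{t-\tau}]\big),$$
where $\Gamma$ is a finite composition of continuous maps applied to each row and of graph filters $z\mapsto[z,h(W)z]$. Here $h$ is any real continuous function on the union of the spectra of the family.

This class contains the ST-GNNs. It also contains architectures that apply $S$ arbitrarily often within one time step, or that delay a signal without applying $S$.

### 3.2 Memoryless Color Refinement

An *algebra* is the space of all vectors in $\mathbb R^n$ that are constant on each cell of some partition of the nodes. Its dimension is the number of cells. Algebras are closed under pointwise functions, and intersections of algebras are algebras. We write $\operatorname{alg}(\cdot)$ for the smallest algebra containing the given vectors.

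**Definition 3 (Memoryless Refinement).** For a matrix $W$ and node features $z$, define the algebras $\mathcal A_k=\mathcal A_k(W,z)$ by

$$
\mathcal A_0=\operatorname{alg}(\text{columns of }z),\qquad \mathcal A_{k+1}=\operatorname{alg}(W\mathcal A_k). \tag{2}
$$

In words, the new color of a node lists the total weight that it receives from each old color. Ordinary color refinement uses $\operatorname{alg}(\mathcal A_k,W\mathcal A_k)$ instead. It ends at the *Weisfeiler–Leman algebra* $\mathcal A_*$, the smallest $W$-invariant algebra containing $\mathcal A_0$.

**Proposition 1 (Expressive Power at Lag $k$).** *Let $\Gamma(W,z)$ be a graph signal that depends continuously on $W\in\mathcal W$ and on features $z$ with entries in $[-1,1]$. The map $x\mapsto(\Gamma(W,x_{t-k}))_t$ is realizable on $\mathcal W$ if, for all $(W,z)$ and $(W',z')$,*

$$
\Gamma(W,z)\oplus\Gamma(W',z')\in\mathcal A_k(W\oplus W',\,z\oplus z'). \tag{3}
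$$

*If $W\mathbf 1=\mathbf 1$ for all $W\in\mathcal W$, then (3) is also necessary.*

Our question thus becomes whether $\mathcal A_0\subseteq\mathcal A_k$, that is, whether a node's color in round $k$ determines its initial color.

## 4 Recall of Past Inputs

### 4.1 Stalls and a Distance Between Partitions

Let $W$ be symmetric and invertible. Then $\dim\mathcal A_k$ never decreases, and $\mathcal A_{k+1}=W\mathcal A_k$ whenever the two dimensions agree.

**Definition 4 (Stall).** A *stall* is a finite sequence of algebras $V_j$ with $V_{j+1}=WV_j$. It is *moving* if $W^2V_j\neq V_j$ for some $j$, or equivalently for all $j$.

Ordinary refinement has finished as soon as the number of colors stops growing. Memoryless refinement can pass through arbitrarily long moving stalls (Section 5). To control them, we measure how far the partitions move.

**Definition 5 (Angular Distance).** For subspaces $U,U'$ of equal dimension, with principal angles $\theta_a$ and basis matrices $\Xi,\Xi'$, let

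$$
\rho(U,U')=-\sum_a\log\cos\theta_a=-\log\frac{|\det(\Xi^{\mathsf T}\Xi')|}{\sqrt{\det(\Xi^{\mathsf T}\Xi)\det(\Xi'^{\mathsf T}\Xi')}}. \tag{4}
$$

This quantity is nonnegative and vanishes only when $U=U'$. It is not a metric.

**Lemma 1.** *If $W$ is symmetric and invertible and $U_j=W^jU_0$ for a subspace $U_0$, then*

$$
\rho(U_{-m},U_m)=\sum_{|j|<m}(m-|j|)\,\rho(U_{j-1},U_{j+1})<\infty. \tag{5}
$$

The Gram determinants behind this identity are familiar from the QR algorithm and the Toda flow (Symes, 1982). The identity says that distance accumulates quadratically along an orbit of $W$. Between nearby partitions, however, $\rho$ behaves like a Hamming distance, which accumulates at most linearly. The next two propositions exploit this conflict.

### 4.2 Convergence of Memoryless Refinement

Throughout this subsection, $W$ is symmetric and invertible, of order $n\ge2$.

**Proposition 2 (Stalls Cannot Move Slowly).** *There is an absolute constant $c_0>0$ such that every moving stall $V_{-2},\dots,V_3$ satisfies $\sum_{j=-1}^{2}\rho(V_{j-1},V_{j+1})\ge c_0$.*

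**Proposition 3 (Moving Stalls Are Short).** *Every moving stall has at most $C\log^2n$ terms.*

Proposition 2 combines with a potential function that limits the total motion over all stalls. Proposition 3 needs no information about the spectrum. Together they give our first theorem.

**Theorem 1 (Convergence).** *Let $W$ have condition number $\kappa$. For every $z$ and every*

$$
k\ge Cn\min\{\log(2\kappa),\ \log^2n\},
$$

*we have $\mathcal A_{k+2}=\mathcal A_k$. For such $k$, we have $\mathcal A_0\subseteq\mathcal A_k$ if $k$ is even, and $\mathcal A_k=\mathcal A_*$ if $W$ is positive definite.*

The period two resembles the behavior of symmetric threshold networks (Goles and Olivos, 1980). Here the limit is also identified: with a positive definite matrix, forgetting one's own color does not change the final partition.

### 4.3 Memory Properties of Space-Time Graph Neural Networks

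**Theorem 2 (Long Delays Are Realizable).** *Let $\mathcal W$ be a family of invertible symmetric matrices of order at most $N$, where $N\ge2$, with condition number $\kappa$. Put $k_*=\lceil CN\min\{\log(2\kappa),\log^2N\}\rceil$.*

1. *The delay by $k$ is realizable on $\mathcal W$ for every even $k\ge k_*$.*
2. *If the matrices are positive definite, the delay by $k$ is realizable for every $k\ge k_*$.*
3. *If the matrices are positive definite, $x\mapsto(\Psi(x;W)_{t-k})_t$ is realizable for every network with memory $\Psi$ and every $k\ge2k_*$.*

The threshold does not depend on the accuracy, or on the depth and memory window of $\Psi$. The same parameters serve all graphs in the family, so the network need not know its graph.

**Theorem 3 (Short Delays Are Not).** *For every even $N\ge6$ there is a GSO $S$ on $N$ nodes such that, with $W=e^{-T_sS}$, every ST-GNN has worst-case error at least $1$ for every delay $1\le k<N/4$. One can require either of the following.*

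- *(A1) $T_s\|S\|\le\log17$, and $W$ is stochastic with five nonzero entries per row.*
- *(A2) $S$ is the Laplacian of a complete graph with positive weights.*

The zero network also has error $1$. Part (A2) shows that the obstruction is not the distance between nodes.

To combine the theorems, consider the family of all $e^{-T_sS}$ with $S$ symmetric of order at most $N$ and $T_s\|S\|\le s$. Let $R(N,s)$ be the least integer from which on every delay is realizable. Let $R'(N,s)$ be the least integer from which on every network with memory is realizable with that latency. The condition number of this family is $e^{2s}$, and $\log 17<3$, so the following is immediate.

**Corollary 1 (Recall Time).** *For $N\ge6$ and $s\ge3$,*

$$
\frac{N-1}{4}\le R(N,s)\le R'(N,s)\le CN\min\{s,\ \log^2N\}. \tag{6}
$$

*In particular, both thresholds are $\Theta(N)$ for each fixed $s\ge3$.*

Recall also requires gain. The next statement adapts the oversmoothing argument of Oono and Suzuki (2020) to space-time filters.

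**Proposition 4 (Gain Needed for Recall).** *Suppose that*

- *(A1) $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $W$ has norm at most $\beta\in(0,1)$ on $\mathbf 1^\perp$, and*
- *(A2) $\sigma$ is $1$-Lipschitz.*

*Let $G=\|H_{\rm out}\|\prod_\ell\max_{|\zeta|=1}\|\sum_kH_{\ell k}\zeta^k\|$. If $x_t=0$ for $t\ne0$, $0\neq x_0\perp\mathbf 1$, and $\|\Phi(x;W)_k-x_0\|\le\varepsilon\|x_0\|$, then $G\ge(1-\varepsilon)\beta^{-k}$.*

The stability theorem of Hadou et al. (2022) assumes filters of unit norm, which corresponds to $G=1$. When $S$ is the Laplacian of a connected graph, such networks forget at least as fast as the graph mixes.

## 5 Examples

**A. A Traveling Ambiguity.** The matrix $W$ in Theorem 3(A1) is convolution on a cycle with weights $(1,4,7,4,1)/17$. The input $z$ is the alternating signal with the entry at node $0$ flipped. The table lists the exact values of $17^kW^kz$ on a long cycle.

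| node | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $k=0$ | −1 | −1 | 1 | −1 | 1 | −1 | 1 | −1 | 1 |
| $k=1$ | −13 | −9 | **−1** | **−1** | 1 | −1 | 1 | −1 | 1 |
| $k=2$ | −165 | −129 | −59 | −17 | **−1** | **−1** | 1 | −1 | 1 |
| $k=3$ | −2305 | −1945 | −1163 | −489 | −137 | −25 | **−1** | **−1** | 1 |

At time $k$, the front of the disturbance makes node $2k$ look like an odd node. Appendix F shows that no nonlinear processing removes this ambiguity.

**B. Arbitrarily Long Moving Stalls.** Fix $m\ge2$ and let $Q=(m+1)^2$. On $\{\pm1\}^{m+1}$, the probabilities
$$2^{-m-1}\Big(1+\sum_{i<j}Q^{-(i-j)^2}s_is_j\Big)$$
are positive and rational. Hence, for some $n$, there are vectors $g_0,\dots,g_m\in\{\pm1\}^n$ with zero sum and $\langle g_i,g_j\rangle=nQ^{-(i-j)^2}$. This Gaussian kernel matrix is positive definite.

The vectors $w_j=Q^{2j^2}g_j$ satisfy $\langle w_i,w_j\rangle=nQ^{(i+j)^2}$. Define $W$ on their span by $\langle Ww_i,w_j\rangle=nQ^{(i+j+1)^2}$, and as the identity on the orthogonal complement. The last matrix is diagonally congruent to the Gaussian kernel matrix, so $W$ is positive definite. Moreover, $Ww_j=w_{j+1}$ for $j<m$. Starting from $z=g_0$, the refinement therefore visits $m+1$ different two-cell partitions.

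**C. The Hypotheses of Theorem 2.** If $W$ is the adjacency matrix of a single edge, no odd delay is realizable. If $W$ is the shift on a directed $N$-cycle, only delays divisible by $N$ are realizable. In both cases, at the excluded lags the output at a node does not depend on that node's input. If $W$ is half the adjacency matrix of the $4$-cycle, then $z=(1,1,-1,-1)$ lies in its kernel. Every $\mathcal A_k$ with $k\ge1$ then consists of constants, and no positive delay is realizable.

## 6 Conclusions

Tying each delay to a graph shift does not limit what ST-GNNs can eventually compute, but it limits how soon they can compute it. For shift operators of bounded norm, a latency of order $N$ suffices to simulate every network with memory, and it is necessary even for the identity map. Without a norm bound, our upper and lower bounds differ by a factor of order $\log^2N$, and we do not know whether this factor can be removed. The results concern fixed graphs, and they give no bound on the width of the approximating networks.

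## A Proof of Proposition 1

Call a *cascade* any finite composition of filter banks $x_t\mapsto\sum_kW^kx_{t-k}H_k$ and continuous maps applied to each row. Every ST-GNN is a cascade. Cascades can be composed, and they can be run side by side.

By Leshno et al. (1993), the maps $s\mapsto\sigma(sH+b^{\mathsf T})H'$ approximate every continuous map between Euclidean spaces uniformly on compact sets. In a given cascade, the features stay in a compact set, and the filter banks are Lipschitz in the supremum norm uniformly over $\mathcal W$. We may assume that the cascade ends with a rowwise map. Replace each rowwise map by such an approximant, accurate on a neighborhood of the relevant compact set, and absorb $H,H'$ into the adjacent filter banks or the readout. The result is an ST-GNN that is as close to the cascade as desired. Hence a map is realizable exactly when it is a uniform limit of cascades.

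**Sufficiency.** Let $\Omega$ be the compact space of triples $(W,z,u)$, where $u$ is a node. Let $\mathcal F_0$ consist of the continuous functions of the row $z(u)$. Let $\mathcal F_{j+1}$ consist of the continuous functions of finitely many expressions
$$\sum_vW_{uv}f(W,z,v),\qquad f\in\mathcal F_j.$$
Each $\mathcal F_j$ is a unital subalgebra of $C(\Omega)$. By induction, each $f\in\mathcal F_k$, evaluated at $z=x_{t-k}$, is the output of a cascade.

Fix two points $(W,z,u)$ and $(W',z',u')$. Every function on a finite subset of a Euclidean space extends continuously. By induction, the restriction of $\mathcal F_j$ to the nodes of the disjoint union is therefore exactly $\mathcal A_j(W\oplus W',z\oplus z')$. If $\mathcal F_k$ does not separate the two points, they lie in the same cell of $\mathcal A_k$, and (3) shows that $\Gamma$ does not separate them either. The Stone–Weierstrass theorem, applied to the quotient of $\Omega$ by $\mathcal F_k$, places $\Gamma$ in the closure of $\mathcal F_k$.

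**Necessity.** Suppose that $W\mathbf 1=\mathbf 1$, and take the input $x_0=z$, with $x_t=0$ for $t\ne0$. Since $W^j\mathcal A_{t-j}\subseteq\mathcal A_t$ for $0\le j\le t$, induction on the layers shows that every feature is constant across nodes at times $t<0$ and lies in $\mathcal A_t$ at times $t\ge0$. Thus

$$
\Phi(x;W)_k\in\mathcal A_k(W,z). \tag{7}
$$

Apply (7) on the disjoint union and pass to the limit to obtain (3). ∎

## B Proof of Lemma 1 and Proposition 2

*Proof of Lemma 1.* Let $\Xi$ be a basis matrix of $U_0$ and put $\psi(j)=\frac12\log\det(\Xi^{\mathsf T}W^{2j}\Xi)$. By symmetry of $W$, we have $(W^{j-m}\Xi)^{\mathsf T}W^{j+m}\Xi=\Xi^{\mathsf T}W^{2j}\Xi$. Therefore

$$
\rho(U_{j-m},U_{j+m})=\psi(j-m)-2\psi(j)+\psi(j+m). \tag{8}
$$

Summing the second differences of $\psi$ with weights $m-|j|$ gives (5). ∎

We record three formulas. First, since $\sin^2\theta\le-2\log\cos\theta$, subspaces of equal dimension satisfy

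$$
\|P_U-P_{U'}\|_F^2=2\|(I-P_{U'})P_U\|_F^2=2\sum_a\sin^2\theta_a\le4\rho(U,U'). \tag{9}
$$

Next, let $X,Y$ be algebras of equal dimension, and let $X(u)$ be the cell of $X$ containing $u$. Column $u$ of $P_X$ is $1_{X(u)}/|X(u)|$, so

$$
\|P_X-P_Y\|_F^2=\sum_u\frac{|X(u)\triangle Y(u)|}{|X(u)|\,|Y(u)|}. \tag{10}
$$

Finally, enumerate the cells as $X_a$ and $Y_b$, and let $M_{ab}=|X_a\cap Y_b|$. Using indicator bases in (4) gives

$$
\rho(X,Y)=-\log|\det M|+\tfrac12\sum_a\log|X_a|+\tfrac12\sum_b\log|Y_b|. \tag{11}
$$

**Lemma 2.** *There is an absolute constant $c_0>0$ such that algebras $X,Y,Z$ of equal dimension with $\rho(X,Y),\rho(Y,Z)\le c_0$ satisfy*
$$\rho(X,Z)\le\rho(X,Y)+2\rho(Y,Z).$$

*Proof.* All constants in $O(\cdot)$ are absolute. Restrict the sum (10) to one cell $Y_b$ and use (9). This gives a cell $X_b$ with $|X_b\triangle Y_b|\le4c_0|X_b|$. For small $c_0$, the set $Y_b$ contains more than half of $X_b$, so this matching of cells is injective, and hence bijective. Match the cells $Z_b$ to the cells $Y_b$ in the same way. With $n_b=|Y_b|$, both $|X_b\triangle Y_b|$ and $|Y_b\triangle Z_b|$ are $O(c_0)n_b$. Put
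$$h=\sum_b\frac{|Y_b\triangle Z_b|}{n_b}.$$

For $s\in[0,1]$, let $M_{ab}(s)=(1-s)|X_a\cap Y_b|+s|X_a\cap Z_b|$. Its column sums are $n_b(s)=(1+O(c_0))n_b$. Let $\phi(s)$ be the right side of (11), with $M(s)$ and $n_b(s)$ in place of $M$ and $|Y_b|$. Then $\phi(0)=\rho(X,Y)$ and $\phi(1)=\rho(X,Z)$.

Every column of $M(s)\operatorname{diag}(n_b)^{-1}-I$ has $\ell^1$ norm $O(c_0)$. The Neumann series gives $(M(s)^{-1})_{ba}=(\delta_{ab}+O(c_0))/n_b$. Since $\sum_a|M'_{ab}|\le|Y_b\triangle Z_b|$, we obtain

$$
|\phi'(s)|=\Big|\sum_{a,b}M'_{ab}\Big(\frac1{2n_b(s)}-(M(s)^{-1})_{ba}\Big)\Big|\le\big(\tfrac12+O(c_0)\big)h.
$$

On the other hand,

$$
\|(I-P_Z)1_{Y_b}\|^2=\sum_a\frac{|Y_b\cap Z_a|\,|Z_a\setminus Y_b|}{|Z_a|}\ge(1-O(c_0))\,|Y_b\triangle Z_b|.
$$

Here the term $a=b$ accounts for $Z_b\setminus Y_b$. The other terms account for $Y_b\setminus Z_b$, because $|Z_a\setminus Y_b|\ge|Z_a\cap Y_a|\ge(1-O(c_0))|Z_a|$ for $a\ne b$. Divide by $n_b$, sum over $b$, and use (9) to get $2\rho(Y,Z)\ge(1-O(c_0))h$. Hence $\phi(1)-\phi(0)\le(1+O(c_0))\rho(Y,Z)$, which proves the lemma for small $c_0$. ∎

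*Proof of Proposition 2.* Write $r_j=\rho(V_{j-1},V_{j+1})$, and suppose that $r_{-1},r_0,r_1,r_2\le c_0$. Lemmas 1 and 2 give

$$
r_{-1}+2r_0+r_1=\rho(V_{-2},V_2)\le r_{-1}+2r_1,
$$

$$
r_0+2r_1+r_2=\rho(V_3,V_{-1})\le r_2+2r_0.
$$

Thus $2r_0\le r_1$ and $2r_1\le r_0$. It follows that $r_0=0$, so $V_1=V_{-1}$ and the stall is not moving. ∎

## C Proof of Proposition 3

A stall may change many cells, each by only a few nodes, and then $\rho$ barely registers the change. We magnify such changes with the subspaces

$$
J_\mu(X,Y)=\{(f+g,\ \mu(g-f)):f\in X,\ g\in Y\}\subseteq\mathbb R^n\oplus\mathbb R^n,\qquad\mu\ge1.
$$

The reflection $(p,r)\mapsto(p,-r)$ exchanges $J_\mu(X,Y)$ and $J_\mu(Y,X)$. The next lemma expresses the fact that a node which has just entered a cell cannot enter it again in the next step.

**Lemma 3.** *Let $X,Y,Z$ be algebras. Let $A$ be a cell of $Y$, let $B$ be a cell of $X$, and put $E=A\setminus B$. Suppose that $E\neq\emptyset$ and $|B\setminus A|\le|E|\le|A|/400$. Then, with $y=(0,1_E)$,*

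$$
\|(P_X-P_Y)1_E\|^2+\int_1^{\sqrt n}\big\|(P_{J_\mu(X,Y)}-P_{J_\mu(Y,Z)})y\big\|^2\,\frac{d\mu}\mu\ \ge\ \frac{|E|}{160}. \tag{12}
$$

*Proof.* Put $\nu=\sqrt{|A|/|E|}$, so that $20\le\nu\le\sqrt n$. Write $P_\mu=P_{J_\mu(X,Y)}$ and $P_\mu y=(p,r)=(f+g,\mu(g-f))$.

**Step 1: a maximum principle.** The normal equations state that, for all $v\in X$ and $w\in Y$,

$$
2\langle f,v\rangle+2\langle g,w\rangle+(\mu^2-1)\langle g-f,w-v\rangle=\mu\langle1_E,w-v\rangle. \tag{13}
$$

Taking $v=w=\mathbf 1$ shows that the entries of $p$ sum to zero. Let $\alpha$ be the value of $g$ on $A$. Since $X$ and $Y$ are algebras, we may take $v=\varphi(f)$ and $w=\varphi(g)$ for any nondecreasing $\varphi$. The third term of (13) is then nonnegative, so

$$
2\langle f,\varphi(f)\rangle+2\langle g,\varphi(g)\rangle\le\mu\sum_{u\in E}\big(\varphi(\alpha)-\varphi(f(u))\big).
$$

For $\varphi(s)=(s-\alpha_+)_+$ the right side is nonpositive, which forces $f,g\le\alpha_+$. If $\alpha$ were negative, $p$ would have a negative sum. Hence $\alpha\ge0$. The choice $\varphi=1_{(0,\infty)}$ gives $\|f_+\|_1+\|g_+\|_1\le\mu|E|/2$. Finally, take $v=0$ and $w=1_A$ in (13). Altogether,

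$$
\alpha\ge0,\quad p\le2\alpha,\quad\|p_-\|_1=\|p_+\|_1\le\frac{\mu|E|}2,\quad2\alpha|A|=(1-\mu^{-2})\langle p,1_A\rangle+\frac{|E|}\mu. \tag{14}
$$

**Step 2: comparison of the two projections.** Step 1 used only that $E\subseteq A$. Thus (14) also holds for the projection $(p',r')$ of $y$ onto $J_\mu(Z,Y)$, with some $\alpha'$. By reflection, the projection of $y$ onto $J_\mu(Y,Z)$ is $(-p',r')$. The norm inside the integral in (12) is therefore at least $\delta:=\|p+p'\|$. By (14),

$$
-2\langle p,p'\rangle\le2\langle p_+,p'_-\rangle+2\langle p_-,p'_+\rangle\le2\mu|E|(\alpha+\alpha')\le\frac{\mu|E|}{|A|}\Big(\sqrt{|A|}\,\delta+\frac{2|E|}\mu\Big).
$$

Since $\|p\|^2\le\delta^2-2\langle p,p'\rangle$, this yields

$$
\|p\|^2\le\delta^2+\frac\mu\nu\sqrt{|E|}\,\delta+\frac{2|E|}{\nu^2}. \tag{15}
$$

**Step 3: integration over $\mu$.** Let $\Pi=\operatorname{diag}(0,I)$. Since $J_\mu=\operatorname{diag}(I,\mu I)J_1$, differentiation of the projection gives
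$$\mu\frac{dP_\mu}{d\mu}=(I-P_\mu)\Pi P_\mu+P_\mu\Pi(I-P_\mu).$$
As $\langle r,1_E\rangle=\|P_\mu y\|^2=\|p\|^2+\|r\|^2$, it follows that

$$
\mu\frac d{d\mu}\|P_\mu y\|^2=2\langle r,1_E-r\rangle=2\|p\|^2. \tag{16}
$$

Let $\gamma=\|(P_X-P_Y)1_E\|$. Since $\|P_Y1_E\|^2=|E|/\nu^2$, we have at $\mu=1$

$$
\|P_1y\|^2=\tfrac12\big(\|P_X1_E\|^2+\|P_Y1_E\|^2\big)\le\gamma^2+\frac{3|E|}{2\nu^2}.
$$

The vector $(1_B+1_A,\nu(1_A-1_B))$ lies in $J_\nu(X,Y)$. Its squared norm is at most $4|A|+2\nu^2|E|=6|A|$, and its inner product with $y$ is $\nu|E|$. Hence $\|P_\nu y\|^2\ge|E|/6$.

Put $D=\int_1^\nu\delta^2\,d\mu/\mu$. Integrating (16), and using (15) and the Cauchy–Schwarz inequality, we get

$$
\frac{|E|}6\le\gamma^2+2D+\sqrt{2|E|D}+\frac{3/2+4\log\nu}{\nu^2}\,|E|.
$$

For $\nu\ge20$ the last term is at most $|E|/24$. Also $\sqrt{2|E|D}\le|E|/16+8D$. Thus $|E|/16\le\gamma^2+10D$, which implies (12). ∎

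*Proof of Proposition 3.* It suffices to show that $m\le C\log^2n$ for every moving stall $V_{-m-1},\dots,V_{m+1}$ with $m\ge2$. Let
$$d=\dim V_0,\qquad q=d-\dim(V_{j-1}\cap V_{j+1}).$$
The number $q$ is positive and independent of $j$. Define

$$
U_j^\mu=J_\mu(V_{j-1},V_{j+1}),\qquad r_j=\rho(V_{j-1},V_{j+1}),\qquad r_j^\mu=\rho(U^\mu_{j-1},U^\mu_{j+1}).
$$

We have $U_j^\mu=(W\oplus W)^jU_0^\mu$, so Lemma 1 applies to these subspaces too.

**Step 1: the number of changed cells.** Let $b$ be the number of cells of $V_{j+1}$ that are not cells of $V_{j-1}$. The indicators of the common cells are independent vectors of $V_{j-1}\cap V_{j+1}$, so $b\ge q$.

The intersection matrix $M$ of the two partitions is nonsingular, by Lemma 1 and (11). It splits into one block for each cell of $V_{j-1}\cap V_{j+1}$. The blocks must therefore be square, and their sizes $s_i$ satisfy $\sum_i(s_i-1)=q$. Blocks of size one are common cells. Hence $q\le b\le2q$.

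**Step 2: an upper bound on the distance traveled.** Let $i\in\{-1,0,1\}$. By Step 1, applied $m$ times, $V_{i-m}$ and $V_{i+m}$ share all but at most $2qm$ of their cells. The shared cells cancel in (11), and the remaining determinant is a nonzero integer. Therefore

$$
\rho(V_{i-m},V_{i+m})\le2qm\log n. \tag{17}
$$

Let $\Xi$ be a basis matrix of $V_0$, and let $\psi$ be as in (8). The columns of $(W^{j-1}\Xi,-\mu W^{j-1}\Xi)$ and $(W^{j+1}\Xi,\mu W^{j+1}\Xi)$ form a basis of $U_j^\mu$. Let $\psi_\mu(j)$ be half the logarithm of its Gram determinant.

Change to orthonormal principal vectors of $V_{j-1}$ and $V_{j+1}$. The Gram matrix then splits into $2\times2$ blocks with diagonal entries $1+\mu^2$ and off-diagonal entries $(1-\mu^2)\cos\theta_a$. Thus

$$
\psi_\mu(j)=\psi(j-1)+\psi(j+1)+d\log(2\mu)+\frac12\sum_a\log\Big(1+\frac{(\mu^2-1)^2}{4\mu^2}\sin^2\theta_a\Big).
$$

Exactly $q$ angles are nonzero, so the last term lies in $[0,q\log\mu]$. By (8) and (17), for $1\le\mu\le\sqrt n$,

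$$
\rho(U^\mu_{-m},U^\mu_m)\le\rho(V_{-m-1},V_{m-1})+\rho(V_{-m+1},V_{m+1})+2q\log\mu\le5qm\log n. \tag{18}
$$

**Step 3: a lower bound on the speed.** Fix $|j|\le m-2$, and consider the cells $A$ of $V_{j+1}$ that are not cells of $V_{j-1}$. There are at least $q$ of them.

Suppose that no cell $B$ of $V_{j-1}$ satisfies $|A\triangle B|\le|B|/400$. Then the nodes of $A$ contribute at least $1/400$ to (10). By (9), there are at most $1600\,r_j$ such cells.

Every other cell $A$ has such a partner $B\ne A$. Distinct cells have distinct partners, because $A$ contains more than half of $B$. There are two cases.

- If $|A|\ge|B|$, apply Lemma 3 to $(V_{j-1},V_{j+1},V_{j+3})$ with $E=A\setminus B$.
- If $|A|<|B|$, apply it to $(V_{j+1},V_{j-1},V_{j-3})$ with the roles of $A$ and $B$ exchanged. The two subspaces in (12) are then the reflections of $U_j^\mu$ and $U_{j-2}^\mu$.

Within each case the sets $E$ are disjoint, so the vectors $1_E/\sqrt{|E|}$ are orthonormal. Divide (12) by $|E|$ and sum over the cells. The resulting sums are bounded by squared Frobenius norms, and (9) gives

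$$
q\le C\Big(r_j+\int_1^{\sqrt n}\big(r^\mu_{j-1}+r^\mu_{j+1}\big)\frac{d\mu}\mu\Big). \tag{19}
$$

**Step 4: conclusion.** Multiply (19) by $m-1-|j|$ and sum over $|j|\le m-2$. These weights add up to $(m-1)^2$, and they are at most $m-|j|$ and $m-|j\pm1|$. Lemma 1, together with (17) and (18), yields

$$
(m-1)^2q\le C\Big(\rho(V_{-m},V_m)+2\int_1^{\sqrt n}\rho(U^\mu_{-m},U^\mu_m)\frac{d\mu}\mu\Big)\le Cqm\log^2n.
$$

Since $q\ge1$, we conclude that $m\le C\log^2n$. ∎

## D Proof of Theorem 1

We first find an index $k_0$ with $\mathcal A_{k_0+2}=\mathcal A_{k_0}$. Recall that the dimension of $\mathcal A_k$ increases at most $n-1$ times.

**The bound $Cn\log^2n$.** Divide the rounds into blocks of length $O(\log^2 n)$ that are longer than Proposition 3 allows, and at least two rounds long. One of the first $n$ blocks contains no increase in dimension. That block is a stall, and it cannot be moving.

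**The bound $Cn\log(2\kappa)$.** Rescaling $W$ does not change (2), so assume that $I\preceq W^2\preceq\kappa^2I$. For a subspace $U$ with orthonormal basis matrix $\Xi$, define

$$
\pi(U)=\tfrac12\log\det(\Xi^{\mathsf T}W^2\Xi)\in[0,n\log\kappa].
$$

This potential is nondecreasing under inclusion, because a Schur complement of a matrix $\succeq I$ is again $\succeq I$. In the notation of (8), $\pi(U)=\psi(1)-\psi(0)$ and $\pi(WU)=\psi(2)-\psi(1)$. Hence $\pi(WU)-\pi(U)=\rho(U,W^2U)$. Since $W\mathcal A_k\subseteq\mathcal A_{k+1}$, telescoping gives

$$
\sum_{k\ge0}\rho(\mathcal A_k,W^2\mathcal A_k)\le n\log\kappa. \tag{20}
$$

Divide the rounds into blocks of five. At most $n-1$ blocks contain an increase in dimension. By Proposition 2 and (20), at most $c_0^{-1}n\log\kappa$ blocks are moving stalls. Every other block supplies an index $k_0$.

**The limit.** The sequence has period at most two from $k_0$ on, so its dimension is constant there. Thus $W^2\mathcal A_k=\mathcal A_{k+2}=\mathcal A_k$ for all $k\ge k_0$. If such a $k$ is even, then
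$$W^k\mathcal A_0\subseteq\mathcal A_k=W^k\mathcal A_k,$$
and invertibility gives $\mathcal A_0\subseteq\mathcal A_k$.

If $W$ is positive definite, it is a polynomial in $W^2$. Then $W\mathcal A_k=\mathcal A_k$, and the same argument applies to every $k\ge k_0$. So $\mathcal A_k$ is a $W$-invariant algebra containing $\mathcal A_0$, and it contains $\mathcal A_*$. The reverse inclusion follows from (2) by induction. ∎

## E Proof of Theorem 2

For $W,W'\in\mathcal W$, the matrix $W\oplus W'$ has order at most $2N$ and condition number at most $\kappa$. Theorem 1 therefore applies to it for all $k\ge k_*$. The inclusion $\mathcal A_0\subseteq\mathcal A_k$ is condition (3) for each column of $\Gamma(W,z)=z$. Proposition 1 now gives parts 1 and 2.

For part 3, let $\Gamma$ be as in Definition 2. It is continuous, and it acts separately on the two parts of a disjoint union. The algebra $\mathcal A_*$ of the union is closed under pointwise maps. It is also invariant under $h(W\oplus W')$, which is a polynomial in $W\oplus W'$. Hence every output column of $\Gamma$ lies in $\mathcal A_*=\mathcal A_{k_*}$. By Proposition 1, the map $z\mapsto(\Gamma(W,z_{t-k_*}))_t$ is a uniform limit of cascades.

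Let $k'=k-k_*\ge k_*$. By part 2, cascades run side by side approximate
$$z_t=[x_{t-k'},x_{t-k'-1},\dots,x_{t-k'-\tau}].$$
Clip their outputs to $[-1,1]$ and feed them into the cascades of the preceding paragraph. Since $\Gamma$ is uniformly continuous, the compositions converge uniformly to $\Psi(x;W)_{t-k}$. This map is therefore realizable, by Appendix A. ∎

## F Proof of Theorem 3

Let $W_1$ be convolution on $\mathbb Z/N\mathbb Z$ with weights $(1,4,7,4,1)/17$ at the offsets $-2,\dots,2$. Its eigenvalues have the form
$$\frac{1+(2+2\cos\omega)^2}{17}\in\Big[\frac1{17},1\Big].$$
The alternating vector $f(u)=(-1)^u$ has eigenvalue $1/17$. For $0<\eta\le1$, let $W_\eta=\eta W_1+(1-\eta)\mathbf 1\mathbf 1^{\mathsf T}/N$. Then $W_\eta\mathbf 1=\mathbf 1$, and $W_\eta=e^{-T_sS}$ with

$$
T_sS=-\log W_1+\log(1/\eta)\big(I-\mathbf 1\mathbf 1^{\mathsf T}/N\big).
$$

The choice $\eta=1$ gives (A1). The rows of $S$ sum to zero, and for small $\eta$ all its off-diagonal entries are negative, which gives (A2). The rest of the argument holds for every $\eta$.

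For $0\le k<N/4$, put

$$
z_k=f-2\cdot1_{\{2k,-2k\}},\qquad O_k=\{2k,2k+1,\dots,N-2k\}.
$$

Let $\mathcal B_k$ be the space of vectors that agree on $O_k$ with a linear combination of $\mathbf 1$ and $z_k$. It is an algebra, because $z_k$ takes only the values $\pm1$.

Suppose that $k+1<N/4$. The rows of $W_1$ indexed by $O_{k+1}$ are supported in $O_k$. Among them, only the rows $\pm(2k+2)$ meet the set $\{2k,-2k\}$, each with weight $1/17$. Thus $W_1z_k=z_{k+1}/17$ on $O_{k+1}$. The rank-one part of $W_\eta$ adds only a constant vector, so $W_\eta\mathcal B_k\subseteq\mathcal B_{k+1}$. By induction, $\mathcal A_k(W_\eta,z_0)\subseteq\mathcal B_k$ for all $k<N/4$.

Now take the input $x_0=z_0$, with $x_t=0$ otherwise, and let $1\le k<N/4$. Nodes $2k$ and $2k+1$ lie in $O_k$, and $z_k=-1$ at both. By (7), every ST-GNN gives them the same output at time $k$. The required outputs are $z_0(2k)=1$ and $z_0(2k+1)=-1$, so one of the two errors is at least $1$. ∎

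## G Proof of Proposition 4

Let $P=I-\mathbf 1\mathbf 1^{\mathsf T}/N$, and define $\mathcal E(z)=\sum_t\beta^{-2t}\|Pz_t\|_F^2$. For the given input, the features of each layer are constant across nodes at all but finitely many times, so these sums are finite.

We have
$$\|Pz_t\|_F^2=\frac1{2N}\sum_{u,v}\|z_t(u)-z_t(v)\|^2.$$
Hence neither a bias nor the activation increases $\mathcal E$.

Consider an eigenvector of $W$ in $\mathbf 1^\perp$, with eigenvalue $\lambda$. On the corresponding component of the sequence $\beta^{-t}Pz_t$, the filter bank of layer $\ell$ acts with transfer function $\sum_kH_{\ell k}(\lambda\zeta/\beta)^k$, where $|\zeta|=1$. Since $|\lambda|\le\beta$, the maximum modulus principle bounds its norm by $\max_{|\zeta|=1}\|\sum_kH_{\ell k}\zeta^k\|$. Parseval's identity and induction on the layers give $\mathcal E(\Phi(x;W))\le G^2\|x_0\|^2$. Therefore

$$
(1-\varepsilon)\|x_0\|\le\|P\,\Phi(x;W)_k\|\le G\beta^k\|x_0\|. \qquad ∎
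$$
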